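\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Covert Communication over AWGN Channels under Total Variation Distance: A Uniform Expansion from the Square Root Law to Positive Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the maximal throughput of covert communication over an additive white Gaussian noise (AWGN) channel when the total variation distance (TVD) at the adversary is at most $\delta$, the maximal probability of decoding error is a fixed $\epsilon$, and the key length is unrestricted. We give an explicit formula that is correct to within a constant number of nats, simultaneously for all block lengths $n$ and all $0\le\delta\le 1-e^{-Bn}$. The constant depends only on $\epsilon$, the ratio of the noise levels and the arbitrary number $B$. For fixed $\delta$, the formula gives the exact first, second and third order terms. When $1-\delta$ decays exponentially, it gives the exact tradeoff between the rate and the adversary's error exponent. This tradeoff has a critical exponent, above which codewords of equal power are strictly suboptimal and two power levels suffice. For positive exponents we also find the key rate required for optimal throughput; with equal noise levels no key is needed. Finally, the power $n^{-\tau}$, $0<\tau<1$, that meets the TVD constraint for an i.i.d.\ Gaussian input predicts the throughput to within a constant if and only if $\tau\ge 1/3$.
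\end{abstract}

\begin{IEEEkeywords}
Covert communication, finite block length, total variation distance, third order asymptotics, error exponent.
\end{IEEEkeywords}

\section{Introduction}
In covert communication, a transmitter Alice wants to reach a receiver Bob while an adversary Willie remains unsure whether anything was sent. Willie's smallest sum of false alarm and missed detection probabilities equals one minus the TVD between his two possible output distributions. If this TVD may not exceed a fixed $\delta<1$, the number of nats that can be carried reliably by $n$ channel uses grows like $\sqrt n$. This square root law was found for AWGN channels in \cite{Bash}, and its constants under K-L divergence were determined in \cite{Bloch,WWZ}.

Several works refine the law for finite block length. For binary-input discrete channels, Tahmasbi and Bloch \cite{TB} obtained the first order term and bounds on the second order term under TVD. Zhang, Zhou and Li \cite{ZZL} recently closed that gap, with remainder $O(\log n)$. For AWGN channels, Yu, Wei and Luo \cite[Theorem 3]{YWL} used Hellinger distance to derive upper and lower bounds whose first two terms have orders $n^{1/2}$ and $n^{1/4}$, with coefficients that do not match. The first order coefficient under TVD is given by Wang and Bloch \cite{WB}. Under K-L divergence, second order bounds for Gaussian channels appear in \cite{YYWZ}, and the exact second order term, again with remainder $O(\log n)$, appears in \cite{LWZ}.

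All of these throughput expansions keep $\delta$ fixed. However, the analysis in \cite{YWL} shows that a signal to noise ratio $n^{-\tau}$ drives the TVD to $0$ when $\tau>1/2$ and to $1$ when $\tau<1/2$, so a fixed $\delta$ describes only one scale of power. At the other end lies ordinary channel coding at constant power \cite{PPV,TT}. Detection exponents at positive rates have been studied when the transmitter wants to be noticed \cite{WM,NSD}, which is the opposite objective. We know of no result giving the optimal covert throughput across these scales.

In the current work we find one expansion that covers all of them. Throughout, the maximal error probability $\epsilon$ and the noise levels are fixed, and $M^*$ denotes the largest number of messages when the key length is unrestricted. The contributions are as follows.
\begin{itemize}
\item For every $B>0$, we determine $\ln M^*$ up to $O(1)$, uniformly in $n$ and in $0\le\delta\le1-e^{-Bn}$ (Theorem \ref{main}). At fixed $\delta$ this replaces the bounds of \cite[Theorem 3]{YWL} by three exact terms.
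\item We obtain the largest rate $R(E)$ at which Willie's error exponent can be held to $E$. Up to a critical exponent, a single thin shell of codewords is optimal. Beyond it, an optimal code puts an exponentially small fraction of its words on a low-power shell and the rest at higher power.
\item We show that inserting the Gaussian TVD formula of \cite{YWL} into the normal approximation is accurate to $O(1)$ at power $n^{-\tau}$ for $1/3\le\tau<1$. For $0<\tau<1/3$ it overstates the throughput by a multiple of $n^{1-3\tau}$ (Proposition \ref{gauss}).
\item For $E$ in a compact subset of $(0,\infty)$, we determine the key rate needed for optimal throughput. It is zero if Willie's noise is at least as strong as Bob's (Theorem \ref{key}).
\end{itemize}
Section II gives the model. Section III proves the expansion, and Section IV derives its consequences. Section V contains numerical values and Section VI concludes. The longer auxiliary proofs are in the appendices.

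\section{The Channel Model and the Coding Scheme}
Let $g=\sigma_w^2/\sigma_b^2$ be the ratio of Willie's noise variance to Bob's; the setting of \cite{YWL} is $g=1$. After scaling, an input $\bm x\in\mathbb R^n$ produces
\begin{equation}
\bm Y=\sqrt g\,\bm x+\bm G_B,\qquad \bm Z=\bm x+\bm G_W
\end{equation}
at Bob and Willie. Both noise vectors have law $\mathbb P_0=\mathcal N(\bm 0,\bm I_n)$, with density $\varphi_n$. The \emph{power} of $\bm x$ is $\|\bm x\|^2/n$.

An \emph{$\epsilon$-codebook} is a list of words with disjoint decoding sets, such that Bob decodes each word correctly with probability at least $1-\epsilon$. An $(n,M,N,\epsilon,\delta)$ code consists of $N$ public $\epsilon$-codebooks of size $M$. A uniform secret key selects the codebook, and an independent uniform message selects the word. The resulting law $\mathbb P_1$ of $\bm Z$ must satisfy
\[
V_T(\mathbb P_1,\mathbb P_0)=\sup_{\mathcal A}|\mathbb P_1(\mathcal A)-\mathbb P_0(\mathcal A)|\le\delta .
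\]
Equivalently, every test of Willie has error sum at least $1-\delta$. Let $M^*(n,\epsilon,\delta)$ be the largest $M$ for which such a code exists with some finite $N$. These are the conventions of \cite{TB,ZZL}.

\begin{Remark}
Theorem 3 of \cite{YWL} is worded for average error, but both of its bounds come from theorems on maximal error. Only the latter criterion gives a finite answer for all $\delta<1$. Indeed, if $\epsilon+\delta>1$, Alice can send $\bm 0$ for a fraction of the messages between $1-\delta$ and $\epsilon$ and use widely separated words for the rest, so $M$ is unbounded under average error. Related effects are discussed in \cite[Appendix A]{TB} and \cite{BLB}. Our converse concerns maximal error only.
\end{Remark}

Like \cite{YWL}, we draw words from a truncated Gaussian law, but our shell is much thinner. Let $\mu_\theta$ be $\mathcal N(\bm 0,\theta\bm I_n)$ conditioned on
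\[
\mathcal S_\theta=\{\bm x:(n-1)\theta\le\|\bm x\|^2\le n\theta\}.
\]
Our codebooks use one or two such shells.

Let $Q$ and $\phi$ be the standard normal tail and density. We describe the covertness level by
\begin{equation}\label{defE}
\Gamma=Q^{-1}\Big(\frac{1-\delta}{2}\Big),\qquad E=\frac{\Gamma^2}{2n}.
\end{equation}
Since $1-\delta=2Q(\Gamma)\le e^{-nE}$, the condition $\delta\le1-e^{-Bn}$ implies $E\le B$.

The letters $K,\kappa$ denote positive constants that may change from line to line. They depend only on $\epsilon,g,B$ and on other parameters declared fixed. The same holds for the constants in $O(\cdot)$ and $\asymp$. In the lemmas and proofs, $n$ is at least a constant $n_0$ of this kind.

\section{Asymptotics of the Maximal Throughput}
Subsection A treats Bob's channel and Subsection B treats Willie's. Subsection C selects the power, and Subsection D combines these results.

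\subsection{Codebooks with Unequal Powers}
Let $C(P)=\frac12\ln(1+P)$ and $V(P)=\frac{P(P+2)}{2(1+P)^2}$. Define
\begin{gather*}
\rho(\theta)=\sqrt{1+nV(g\theta)},\qquad \psi(\theta)=-\rho(\theta)Q^{-1}(\epsilon)+\ln\rho(\theta),\\
L(\theta)=nC(g\theta)+\psi(\theta).
\end{gather*}
Thus $L$ is the usual normal approximation, with a third term that covers both constant power \cite{TT} and vanishing power \cite{PPV2}. Let $\Theta$ be a constant, to be fixed in Subsection C. Since $0\le V'\le1$,
\begin{equation}\label{holder}
|\psi(\theta)-\psi(\theta')|\le K|\rho(\theta)-\rho(\theta')|\le K\sqrt{n|\theta-\theta'|}.
\end{equation}
Hence, for $0\le\theta\le\theta'\le\Theta$,
\begin{equation}\label{slope}
\kappa n(\theta'-\theta)-K\le L(\theta')-L(\theta)\le Kn(\theta'-\theta)+K .
\end{equation}
On any interval bounded away from zero, $\psi$ is $K\sqrt n$-Lipschitz.

\begin{Lemma}\label{pack}
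Let $p_1,\dots,p_M$ be the powers in an $\epsilon$-codebook. For every interval $\mathcal W\subset[0,\Theta]$ of length at most $n^{-1/2}$ and every $\theta\in[0,\Theta]$,
\begin{equation}\label{window}
\sum_{m:\,p_m\in\mathcal W}e^{-L(p_m)}\le K,\qquad \#\{m:p_m\le\theta\}\le Ke^{L(\theta)} .
\end{equation}
\end{Lemma}

The first inequality says that all powers in a window share one packing budget. Using only the second would cost $\frac12\ln n$ in the converse at large exponents.

\begin{Lemma}\label{code}
For each $\zeta\in(0,1)$ there is $\kappa_\zeta>0$ with the following property. Let $\theta_a,\theta_b\in(0,\Theta]$, let $0\le M_j\le\kappa_\zeta e^{L(\theta_j)}$ be integers for $j\in\{a,b\}$, and let $\bm X_1,\dots,\bm X_{M_a}$ be i.i.d.\ with law $\mu_{\theta_a}$. There is a random $\epsilon$-codebook, consisting of $M_a$ words from $\mathcal S_{\theta_a}$ and $M_b$ words from $\mathcal S_{\theta_b}$, that contains each $\bm X_m$ with probability at least $1-\zeta$.
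\end{Lemma}

Both lemmas are proved in Appendix A.

\subsection{TVD and the Energy Detector}
For a word $\bm x$ of power $\theta$, put
\[
F_\theta(t)=\Pr\{\|\bm x+\bm G_W\|^2\le nt\}.
\]
This noncentral chi-square distribution function is increasing in $t$ and decreasing in $\theta$.

\begin{Fact}\label{rot}
If an $\epsilon$-codebook with positive powers $p_1,\dots,p_M$ satisfies
\begin{equation}\label{sum}
1-F_0(t)+\frac1M\sum_m F_{p_m}(t)>1-\delta\quad\text{for all }t\ge0,
\end{equation}
then $M^*(n,\epsilon,\delta)\ge M$.
\end{Fact}
\begin{proof}
Rotate the codebook uniformly at random, and let $f$ be the averaged output density. The ratio $f/\varphi_n$ is a positive mixture of functions $\cosh(c\|\bm z\|)$, so it increases with $\|\bm z\|$. The best test is therefore an energy threshold, and (\ref{sum}) makes the TVD strictly less than $\delta$. The average of the output densities of $N$ independent rotations tends to $f$ in expected $L^1$ distance, by the law of large numbers and dominated convergence. So finitely many rotations suffice, and each gives an $\epsilon$-codebook.
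\end{proof}

For $t>0$ and $\theta\ge0$, let $u=u(t,\theta)$ be the positive root of $u+\theta u^2=t$, and define
\begin{equation}\label{defI}
I(t,\theta)=\tfrac12\big[u-1-\ln u+\theta(1-u)^2\big]
=\tfrac12\big[t-t/u-\ln u+\theta(1-u)\big].
\end{equation}
The last expression is stationary in $u$, so $\partial_tI=(u-1)/(2u)$ and $\partial_\theta I=(1-u)/2$. The function $k(u)=(u-1-\ln u)/(u-1)^2$, with $k(1)=1/2$, is smooth and positive. The signed root
\[
w(t,\theta)=\operatorname{sgn}(u-1)\sqrt{2I(t,\theta)}=(u-1)\sqrt{\theta+k(u)}
\]
is therefore smooth, and
\begin{equation}\label{dw}
\partial_tw=\frac1{2u\sqrt{\theta+k(u)}}>0,\qquad
\partial_\theta w=-\frac1{2\sqrt{\theta+k(u)}}<0 .
\end{equation}

\begin{Lemma}\label{tail}
Uniformly for $(t,\theta)$ in a fixed compact subset of $(0,\infty)\times[0,\infty)$,
\[
1-F_\theta(t)=Q\big(\sqrt n\,w(t,\theta)+O(n^{-1/2})\big).
\]
\end{Lemma}

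This is an estimate of the classical signed-root type \cite{BN}; Appendix B proves it with the uniformity we need. Because the error lies inside $Q$, it applies to central and to exponentially small probabilities alike.

We use the following standard properties of $Q$. It is log-concave, and $\kappa(1+x)\le\phi(x)/Q(x)\le1+x$ for $x\ge0$. The function
\[
U(x)=e^{x^2/2}Q(x)=\int_0^\infty e^{-xs}\phi(s)\,ds
\]
is decreasing, with $U(x)\asymp(1+x)^{-1}$ and $|U'(x)|\le K(1+x)^{-2}$ for $x\ge0$.

\begin{Fact}\label{Qf}
Let $x>0$. If $a+b<2x$, then $Q(a)+Q(b)>2Q(x)$. Moreover, $Q(x-3/x)>2Q(x)$.
\end{Fact}
\begin{proof}
The quantity $Q(a)+Q(2x-a)$ is the error sum of a test between $\mathcal N(0,1)$ and $\mathcal N(2x,1)$, so it is at least $2Q(x)$. This proves the first claim. For $x\ge1$ we have $Q(x-1/x)-Q(x)\ge\phi(x)/x>Q(x)$. For $x<1$ we have $Q(x-3/x)\ge1-Q(2/x)\ge1-x^2/8>1-2\phi(1)x\ge2Q(x)$.
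\end{proof}

\subsection{The Power Level under the Covert Constraint}
For $E\ge0$, define $t_E\ge1$ and $\theta_1=\theta_1(E)\ge t_E-1$ by
\begin{equation}\label{deft}
\tfrac12(t_E-1-\ln t_E)=E,\qquad I(t_E,\theta_1)=E .
\end{equation}
Equivalently, $w(t_E,0)=\sqrt{2E}=-w(t_E,\theta_1)$. At power $\theta_1$, both errors of the energy test with threshold $t_E$ have exponent $E$. Next, put
\[
J_E(\theta)=C(g\theta)+E-I(t_E,\theta),\qquad
2J_E'(\theta)=\frac g{1+g\theta}-1+u(t_E,\theta).
\]
The derivative is strictly decreasing, positive at $t_E-1$ and eventually negative. Let $\theta_2>t_E-1$ be its zero, and define
\begin{equation}\label{defR}
\theta_*=\min\{\theta_1,\theta_2\},\qquad
R(E)=J_E(\theta_*)=\max_{0\le\theta\le\theta_1}J_E(\theta).
\end{equation}
Both $\theta_1$ and $\theta_2$ are smooth in $E>0$. From (\ref{defI}), with $u=u(t_E,\theta)$, we have
\begin{equation}\label{ident}
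E-I(t_E,\theta)=\theta(u-\tfrac12)-C(u\theta).
\end{equation}

\begin{Proposition}\label{trans}
There is $E_c>0$, depending only on $g$, such that $\theta_*=\theta_1$ for $E\le E_c$ and $\theta_*=\theta_2<\theta_1$ for $E>E_c$.
\end{Proposition}
\begin{proof}
Put $y=\theta_1u(t_E,\theta_1)$. For $E>0$, identity (\ref{ident}) gives
\begin{equation}\label{param}
\theta_1=2y-\ln(1+y),\qquad t_E=\frac{y(1+y)}{2y-\ln(1+y)} .
\end{equation}
By (\ref{dw}), $\theta_1$ increases strictly from $0$ to $\infty$ with $E$, and hence so does $y$. Then $u=1/(2-y^{-1}\ln(1+y))$ decreases from $1$ to $1/2$. Thus $2J_E'(\theta_1)$ decreases strictly from $g$ to $-1/2$ and changes sign once.
\end{proof}

Now fix $\Theta\ge\theta_1(B)+1$ such that $C(g\Theta)\ge R(E)+1$ for all $E\le B$. We use Lemma \ref{tail} on $[1/2,t_B+1]\times[0,\Theta]$, and write $K_0$ for its constant. On this set the derivatives in (\ref{dw}) are bounded away from zero.

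\begin{Lemma}\label{suff}
There is a constant $A$ such that, if $E\le B$ and $\theta=\theta_1-A/n>0$, then $1-F_0(t)+F_\theta(t)>1-\delta$ for all $t\ge0$.
\end{Lemma}
\begin{proof}
Let $H(t,p)=w(t,0)-w(t,p)$. Smoothness and (\ref{dw}) give $\partial_pH\asymp1$ and $|\partial_tH|\le Kp$. Since $H(t_E,\theta_1)=2\sqrt{2E}$, we get $n\theta_1\asymp\Gamma\sqrt n$.

Put $h=A'/(\Gamma\sqrt n)$. We choose $A'$ first and $A$ afterwards. As $n\theta_1>A$, a large $A$ ensures $h\le1/2$. For $|t-t_E|\le h$, Lemma \ref{tail} gives $1-F_0(t)\ge Q(a(t))$ and $F_\theta(t)\ge Q(b(t))$, where
\[
a(t)=\sqrt n\,w(t,0)+\frac{K_0}{\sqrt n},\qquad b(t)=-\sqrt n\,w(t,\theta)+\frac{K_0}{\sqrt n}.
\]
Both $a(t_E-h)$ and $b(t_E+h)$ are at most $\Gamma-\kappa A'/\Gamma+K_0/\sqrt n$. Since $\Gamma\le\sqrt{2Bn}$, this is at most $\Gamma-3/\Gamma$ for large $A'$. By Fact \ref{Qf} and monotonicity in $t$, one of the two errors alone exceeds $2Q(\Gamma)$ whenever $|t-t_E|\ge h$.

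For $|t-t_E|\le h$, we use $\theta_1h\le KA'/n$ to obtain
\[
a(t)+b(t)=\sqrt nH(t,\theta)+\frac{2K_0}{\sqrt n}\le2\Gamma+\frac{KA'-\kappa A+2K_0}{\sqrt n}.
\]
For large $A$ this is less than $2\Gamma$, and Fact \ref{Qf} completes the proof.
\end{proof}

\subsection{The Uniform Expansion}
\begin{Theorem}\label{main}
Fix $\epsilon\in(0,1)$, $g>0$ and $B>0$. Let $E$, $\theta_*$ and $R(E)$ be given by (\ref{defE}) and (\ref{defR}). For all $n\ge1$ and all $\delta\in[0,1)$ with $E\le B$, and in particular for all $\delta\le1-e^{-Bn}$,
\begin{equation}\label{expansion}
\ln M^*(n,\epsilon,\delta)=nR(E)-\sqrt{nV(g\theta_*)}\,Q^{-1}(\epsilon)+\frac12\ln\big(1+nV(g\theta_*)\big)+O(1).
\end{equation}
The remainder is bounded by a constant depending only on $\epsilon$, $g$ and $B$.
\end{Theorem}
\begin{proof}
The right side is $\Lambda+O(1)$, where
\[
\Lambda=nR(E)+\psi(\theta_*)=L(\theta_*)+\Delta,\qquad \Delta=n\big(E-I(t_E,\theta_*)\big)\ge0 .
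\]
The zero word gives $M^*\ge1$. Padding with zeros gives $M^*(n,\epsilon,\delta)\le M^*(n_0,\epsilon,\delta)$ for $n<n_0$, and $\Lambda$ is bounded for such $n$. So it suffices to treat $n\ge n_0$.

\emph{1) Achievability for $E\le E_c$.} Here $\Lambda=L(\theta_1)$. Let $A$ be as in Lemma \ref{suff}. If $n\theta_1\le A$, then $\Lambda=O(1)$ and there is nothing to prove. Otherwise apply Lemma \ref{code} with $\theta_a=\theta_1-A/n$, $M_a=\lfloor\kappa_{1/2}e^{L(\theta_a)}\rfloor$ and $M_b=0$. All powers are at most $\theta_a$, so Lemma \ref{suff} and Fact \ref{rot} give $M^*\ge\max\{1,M_a\}$. By (\ref{slope}), this is at least $\kappa e^\Lambda$.

\emph{2) Achievability for $E_c<E\le B$.} Let $\Gamma_2=\sqrt{2nI(t_E,\theta_2)}$. By compactness, $\kappa\sqrt n\le\Gamma_2\le\Gamma$. Using Lemma \ref{tail}, (\ref{dw}) and Fact \ref{Qf}, choose first $t^-=t_E-A'/n$ and then $\theta_a=\theta_2-A/n$ so that
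\begin{align*}
1-F_0(t^-)&\ge Q(\Gamma-3/\Gamma)>2Q(\Gamma),\\
F_{\theta_a}(t^-)&\ge Q(\Gamma_2-3/\Gamma_2)>2Q(\Gamma_2)\ge2e^{\Delta}Q(\Gamma).
\end{align*}
The last step holds because $U$ is decreasing and $\Delta=(\Gamma^2-\Gamma_2^2)/2$. Take
\begin{equation}\label{sizes}
M_a=\lfloor\kappa_\zeta e^{L(\theta_a)}\rfloor,\quad M=\lfloor e^\Delta M_a\rfloor,\quad M_b=M-M_a,\quad\theta_b=\Theta,
\end{equation}
with $\zeta=1/2$. The choice of $\Theta$ ensures $M_b\le\kappa_\zeta e^{L(\Theta)}$, so Lemma \ref{code} provides the codebook. For $t\le t^-$, the false alarm term in (\ref{sum}) exceeds $2Q(\Gamma)$. For $t\ge t^-$, the other term is at least $e^{-\Delta}F_{\theta_a}(t^-)>2Q(\Gamma)$. Hence $M^*\ge M\ge\kappa e^\Lambda$.

\emph{3) The test used in the converse.} Consider any code. By Lemma \ref{tail}, the threshold $t=t_E+A/n$ has $1-F_0(t)\le Q(\Gamma)$ for every sufficiently large constant $A$. Its missed detection probability must then be at least $Q(\Gamma)$. So the powers in some codebook satisfy
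\begin{equation}\label{c1}
\sum_mF_{p_m}(t)\ge MQ(\Gamma).
\end{equation}
For $p\le\Theta$, Lemma \ref{tail} also gives
\[
F_p(t)\le Q(\xi(p)),\qquad \xi(p)=-\sqrt n\,w(t_E,p)-K/\sqrt n .
\]
Choose $\theta^+=\theta_1+A'/n$ with $\xi(\theta^+)\ge\Gamma+n^{-1/2}$, and put $r=(1+\Gamma)/\sqrt n\le K$. Monotonicity in $p$ and the lower bound on $\phi/Q$ yield
\begin{equation}\label{c2}
F_p(t)\le Q(\Gamma+n^{-1/2})\le(1-\kappa r)Q(\Gamma)\quad\text{for all }p>\theta^+ .
\end{equation}

\emph{4) Converse for small $E$.} Let $M^+$ be the number of words with $p_m\le\theta^+$, and for these words put $d_m=n(\theta^+-p_m)$. Then $\Gamma-\xi(p_m)\le K_1d_m/\sqrt n$ for a constant $K_1$. Log-concavity of $Q$ gives $F_{p_m}(t)\le Q(\Gamma)e^{K_1rd_m}$. Combining this with (\ref{c1}) and (\ref{c2}),
\[
\kappa r(M-M^+)\le\sum_{p_m\le\theta^+}\big(e^{K_1rd_m}-1\big)\le K_1r\sum_{p_m\le\theta^+}d_me^{K_1rd_m}.
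\]
By Lemma \ref{pack} and (\ref{slope}), at most $Ke^{L(\theta_1)-\kappa_1j}$ words have $d_m\ge j$, for each $j\ge0$ and some constant $\kappa_1>0$. Since $r=n^{-1/2}+\sqrt{2E}$, there is a constant $E_0\in(0,E_c]$ such that $K_1r\le\kappa_1/2$ for $E\le E_0$. For these $E$, both $M^+$ and the last sum are at most $Ke^{L(\theta_1)}$. Cancelling $r$ gives $M\le Ke^\Lambda$.

\emph{5) Converse for $E_0\le E\le B$.} This step works for any fixed $E_0>0$. Now $r\ge\kappa$, so (\ref{c1}) and (\ref{c2}) give
\begin{equation}\label{c3}
M\le K\sum_{p_m\le\theta^+}\frac{F_{p_m}(t)}{Q(\Gamma)} .
\end{equation}
We have $t_E-1<\theta_*$ and $C(g(t_E-1))+E=J_E(t_E-1)<R(E)$. By compactness there is a constant $\eta_0>0$ such that $\theta_0=t_E-1+\eta_0$ satisfies $\theta_0<\theta_*$ and $C(g\theta_0)+E\le R(E)-\eta_0$. By Lemma \ref{pack},
\begin{equation}\label{c4}
\sum_{p_m\le\theta_0}\frac{F_{p_m}(t)}{Q(\Gamma)}\le\frac{Ke^{L(\theta_0)}}{Q(\Gamma)}\le e^{\Lambda-n\eta_0+K\sqrt n}.
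\end{equation}

For $p\in[\theta_0,\theta^+]$, both $\Gamma$ and $\xi(p)=\sqrt{2nI(t_E,p)}-K/\sqrt n$ are of order $\sqrt n$. Therefore
\[
\frac{F_p(t)}{Q(\Gamma)}\le Ke^{n(E-I(t_E,p))}=Ke^{-L(p)}e^{nJ_E(p)+\psi(p)} .
\]
On this interval $J_E''\le-\kappa$, and $\psi$ is $K\sqrt n$-Lipschitz. Also $J_E'(\theta_*)(p-\theta_*)\le K/n$: either the derivative vanishes, or it is positive and $\theta_*=\theta_1$. Hence
\[
nJ_E(p)+\psi(p)\le\Lambda+K-\kappa n(p-\theta_*)^2+K\sqrt n\,|p-\theta_*| .
\]
Absorbing the linear term into the quadratic one, we get
\begin{equation}\label{c5}
\frac{F_p(t)}{Q(\Gamma)}\le Ke^{\Lambda}e^{-L(p)}e^{-\kappa n(p-\theta_*)^2}.
\end{equation}
Divide $[\theta_0,\theta^+]$ into windows of length at most $n^{-1/2}$, with endpoints at $\theta_*+jn^{-1/2}$, and apply the first inequality of (\ref{window}) in each. These words contribute at most $Ke^\Lambda\sum_{j\ge0}e^{-\kappa j^2}$. Together with (\ref{c4}), this proves
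\begin{equation}\label{c6}
\sum_{p_m\le\theta^+}F_{p_m}(t)\le Ke^\Lambda Q(\Gamma)
\end{equation}
for every $\epsilon$-codebook. By (\ref{c3}), $M\le Ke^\Lambda$.
\end{proof}

\begin{Remark}
If all words have the same power, (\ref{c1}) and (\ref{c2}) force it to be at most $\theta^+$. The rate is then at most $C(g\theta_1)+o(1)$, which is strictly below $R(E)$ for fixed $E>E_c$. The code (\ref{sizes}) does better because its low-power words, a fraction of about $e^{-\Delta}$, already supply all the missed detections that the constraint requires.
\end{Remark}

\section{Analysis of the Throughput in Different Regimes}
\subsection{Dependence on the Covertness Level}
\begin{Corollary}\label{cor}
Fix $\epsilon$ and $g$.
\begin{enumerate}
\item For fixed $\delta_0<1$, uniformly in $0\le\delta\le\delta_0$,
\[
\ln M^*=g\Gamma\sqrt{2n}-(8n)^{1/4}\sqrt{g\Gamma}\,Q^{-1}(\epsilon)+\tfrac12\ln(1+\Gamma\sqrt n)+O(1).
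\]
In particular, the third term is $\frac14\ln n$ for fixed $\delta\in(0,1)$.
\item If $\delta=1-\exp(-n^b)$ with fixed $0<b<1$, then $\ln M^*\sim2g\,n^{(1+b)/2}$.
\item If $\delta=1-e^{-n\bar E}$ with fixed $\bar E>0$, then
\[
\ln M^*=nR(\bar E)-\sqrt{nV(g\theta_*(\bar E))}\,Q^{-1}(\epsilon)+\frac{1-R'(\bar E)}2\ln n+O(1).
\]
\end{enumerate}
\end{Corollary}
\begin{proof}
As $E\to0$, (\ref{deft}) gives $t_E=1+2\sqrt E+O(E)$. Inverting the first equation of (\ref{param}) gives $y=\theta_1-\theta_1^2/2+5\theta_1^3/6+O(\theta_1^4)$, and the second then gives
\begin{equation}\label{series}
t_E=1+\frac{\theta_1}2-\frac{\theta_1^2}6+\frac{5\theta_1^3}{24}+O(\theta_1^4).
\end{equation}
Thus $n\theta_1=\Gamma\sqrt{8n}+O(\Gamma^2)$. In 1), $\Gamma$ is bounded, and in 2), $\Gamma\sim\sqrt{2n^b}$. Both claims follow from (\ref{expansion}).

In 3), $E=\bar E-\frac{\ln n}{2n}+O(1/n)$. The smooth functions $J_E(\theta_1)$ and $J_E(\theta_2)$ differ by $O((E-E_c)^2)$ near $E_c$. So $R'$ exists and is locally Lipschitz on $(0,\infty)$, as is $\theta_*$. Expanding (\ref{expansion}) at $\bar E$ proves the claim.
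\end{proof}

\subsection{Accuracy of the Gaussian Power Level}
For an i.i.d.\ Gaussian input of power $\theta_G$, Theorem 4 of \cite{YWL} states that the TVD equals
\begin{equation}\label{gtv}
F_0(t')-F_0(t''),\qquad t'=\Big(1+\frac1{\theta_G}\Big)\ln(1+\theta_G),\quad t''=\frac{t'}{1+\theta_G}.
\end{equation}
It is proposed there to estimate the throughput from the power at which (\ref{gtv}) equals $\delta$. We can now say when this estimate is accurate.

\begin{Proposition}\label{gauss}
Fix $\epsilon$, $g$ and $\tau\in(0,1)$. Let $\theta_G=n^{-\tau}$ and let $\delta$ be given by (\ref{gtv}). Then
\[
L(\theta_G)-\ln M^*(n,\epsilon,\delta)=
\begin{cases}
O(1),&\tau\ge1/3,\\
(g/8+o(1))\,n^{1-3\tau},&\tau<1/3.
\end{cases}
\]
\end{Proposition}
\begin{proof}
Since $t'-t''=\ln(t'/t'')$, we have $w(t'',0)=-w(t',0)$. By Lemma \ref{tail}, both $1-F_0(t')$ and $F_0(t'')$ have the form $Q(\sqrt n\,w(t',0)+O(n^{-1/2}))$. Their sum is $2Q(\Gamma)$, so $t_E=t'+O(1/n)$. Comparing
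\[
t'=1+\frac{\theta_G}2-\frac{\theta_G^2}6+\frac{\theta_G^3}{12}+O(\theta_G^4)
\]
with (\ref{series}) gives $\theta_G-\theta_1=\theta_G^3/4+O(\theta_G^4+1/n)$. Since $E\to0$, Theorem \ref{main} gives $\ln M^*=L(\theta_1)+O(1)$. The claim follows from (\ref{holder}) and $C'(0)=1/2$.
\end{proof}

\subsection{The Secret Key at Positive Exponents}
For $E>0$, let $u_*=u(t_E,\theta_*)$, which lies in $(0,1)$, and put
\[
R_{\rm key}(E)=C(u_*\theta_*)-C(g\theta_*).
\]

\begin{Theorem}\label{key}
Fix $\epsilon$, $g$, $0<E_0<B$ and $\eta>0$. There are $K,\kappa>0$ such that the following hold for all large $n$ and all $\delta$ with $E_0\le E\le B$.
\begin{enumerate}
\item If $N\ge e^{n(R_{\rm key}(E)+\eta)}$, there is an $(n,M,N,\epsilon,\delta)$ code with $\ln M\ge\ln M^*(n,\epsilon,\delta)-K$.
\item If $N\le e^{n(R_{\rm key}(E)-\eta)}$, every $(n,M,N,\epsilon,\delta)$ code has $\ln M\le n(R(E)-\kappa)$.
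\end{enumerate}
\end{Theorem}

The proof is in Appendix C. If $g\ge1$, then $R_{\rm key}$ is negative and bounded away from zero on $[E_0,B]$. In this range a single public codebook therefore attains (\ref{expansion}). The reason is that Willie's missed detections occur on atypical noise, under which his channel has power gain $u_*<1$.

\section{Numerical Results}
We take $g=1$. At $\delta=0.1$, inserting the sufficient and necessary powers of \cite{YWL} into $nC(\cdot)$ gives the leading terms $0.142\sqrt n$ and $0.649\sqrt n$ nats. The exact leading term in Corollary \ref{cor} is $0.178\sqrt n$.

The critical power solves
\[
\ln\Big(1+\frac{\theta^2}{1+\theta}\Big)=\frac{\theta(\theta-1)}{\theta+1},
\]
which gives $\theta\approx2.406$ and $E_c\approx0.131$. Table \ref{tab} evaluates (\ref{defR}) on both sides of this point. Its last column is the best rate with equal powers.

\begin{table}[h]
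\centering
\caption{Rate in nats per channel use against Willie's exponent, $g=1$}\label{tab}
\begin{tabular}{ccccc}
\toprule
$E$&$\theta_1$&$\theta_*$&$R(E)$&$C(\theta_1)$\\
\midrule
0.00062&0.105&0.105&0.050&0.050\\
0.0524&1.307&1.307&0.418&0.418\\
0.1307&2.406&2.406&0.613&0.613\\
0.5740&7.18&4.00&1.287&1.051\\
2.5435&24.87&9.00&3.647&1.626\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For fixed maximal error probability, one formula gives the covert throughput of the AWGN channel to within a constant, from $\delta=0$ to any bounded error exponent of the adversary. It shows where equal-power codes and the Gaussian power level cease to be adequate, and it leads to the required key rate at positive exponents. We have not evaluated the constant, and we have not treated average error, vanishing $\epsilon$ or unbounded exponents.

\appendices
\section{Proofs of Lemmas \ref{pack} and \ref{code}}
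The converse below is the change of measure argument of \cite{PPV}. The achievability part uses the random coding union bound of \cite{PPV}, with a local estimate in the spirit of \cite{TT}. As in \cite{TB}, expurgation is applied only to the part of the error caused by competing words.

\subsection{The information density}
Let $q_\theta$ be the density of $\mathcal N(\bm0,(1+g\theta)\bm I_n)$, and define
\[
i_\theta(\bm x,\bm y)=\ln\frac{\varphi_n(\bm y-\sqrt g\bm x)}{q_\theta(\bm y)},\qquad \gamma(\theta)=L(\theta)-\ln\rho(\theta).
\]
Suppose that $\bm x$ has power $p$, where $p,\theta\in[0,\Theta]$ and $|p-\theta|\le n^{-1/2}$. Write $i=i_\theta(\bm x,\bm Y)$ and $\rho=\rho(p)$. We claim that there are constants $K_2,\kappa_2>0$ with
\begin{align}
\Pr\{i\le\gamma(p)-K_2\}&\le\epsilon-\kappa_2/\rho,\label{a1}\\
\Pr\{i\le\gamma(p)+K_2\}&\ge\epsilon+\kappa_2/\rho,\label{a2}\\
\Pr\{s\le i\le s+1\}&\le K/\rho\quad\text{for all }s.\label{a3}
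\end{align}
With $P=g\theta$, we have
\begin{equation}\label{dens}
i=nC(P)+\frac{ngp+2\sqrt g\langle\bm x,\bm G_B\rangle-P\|\bm G_B\|^2}{2(1+P)} .
\end{equation}
By Taylor's theorem its mean is $nC(gp)+O(1)$. Its standard deviation is $\sigma=\sqrt{ngp+nP^2/2}/(1+P)$. This is $K\sqrt n$-Lipschitz in $P$ and equals $\sqrt{nV(gp)}$ at $P=gp$, so $\sigma=\rho+O(1)$.

After rotating $\bm x$ to $\sqrt p\,(1,\dots,1)$, the variable $i$ is a sum of $n$ i.i.d.\ polynomials of degree at most two in a standard normal variable. The standardized third absolute moment of such a polynomial is bounded by an absolute constant. When $\sigma>0$, the Berry--Esseen error is thus at most $K/\sqrt n\le K/\rho$.

The standardized thresholds in (\ref{a1}) and (\ref{a2}) are $-Q^{-1}(\epsilon)+(\mp K_2+O(1))/\sigma$. Choosing first $K_2$ and then $\rho_0$ large proves all three claims for $\rho\ge\rho_0$. For $\rho<\rho_0$, (\ref{a3}) is trivial. The other two then follow from Chebyshev's inequality after increasing $K_2$ and decreasing $\kappa_2$.

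\subsection{Proof of Lemma \ref{pack}}
Fix $\theta\in\mathcal W$. If $p_m\in\mathcal W$ and $\mathcal D_m$ is the decoding set of word $m$, then (\ref{a2}) gives
\[
\int_{\mathcal D_m}q_\theta\ge e^{-\gamma(p_m)-K_2}\Pr\{\bm Y\in\mathcal D_m,\ i\le\gamma(p_m)+K_2\}\ge\kappa e^{-L(p_m)} .
\]
The decoding sets are disjoint, so the first inequality follows. For the second, divide $[0,\theta]$ into windows of length $n^{-1/2}$, starting from the right. By (\ref{slope}), window $j\ge0$ contains at most $Ke^{L(\theta)-\kappa j\sqrt n}$ words. Summing over $j$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{code}}
We first show that, for $\|\bm y\|^2\ge n/2$ and all $s$,
\begin{equation}\label{cap}
\mu_\theta\{\bm x:i_\theta(\bm x,\bm y)\ge s\}\le Ke^{-s}/\rho(\theta).
\end{equation}
Under $\mathcal N(\bm0,\theta\bm I_n)$, the shell has probability $\Pr\{n-1\le\chi_n^2\le n\}\ge\kappa/\sqrt n$. Multiplying this Gaussian law by $e^{i_\theta}$ gives the posterior law $\Pi$. Under $\Pi$, the vector $\bm x'=\sqrt g\bm x$ is $\mathcal N(c\bm y,c\bm I_n)$, with $c=P/(1+P)$. Hence
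\[
\mu_\theta\{s\le i_\theta<s+1\}\le K\sqrt n\,e^{-s}\,\Pi\big(\mathcal S_\theta\cap\{s\le i_\theta<s+1\}\big).
\]
On the last event, $\|\bm x'\|^2$ and $\|\bm y-\bm x'\|^2$ lie in intervals of lengths $P$ and $2$. The component of $\bm x'$ along $\bm y$ therefore lies in an interval of length $(P+2)/(2\|\bm y\|)$. This has probability at most $\min\{1,K/\sqrt{nP}\}\le K/\rho(\theta)$.

Given that component, the squared norm of the remaining part has law $c\chi^2_{n-1}$ and must lie in an interval of length $P=c(1+P)$. This has probability at most $K/\sqrt n$. Multiplying the bounds and summing over $s,s+1,\dots$ proves (\ref{cap}).

Now draw $2M_j$ independent words from $\mu_{\theta_j}$ for each $j$, beginning shell $a$ with the given $\bm X_m$. Give a word of shell $j$ the score
\[
T=i_{\theta_j}(\bm x,\bm y)-\gamma(\theta_j)+K_3,
\]
and decode to the largest score. Powers in the shell differ from $\theta_j$ by at most $\Theta/n$, which changes $\gamma$ and $\rho$ by $O(1)$. Also $\Pr\{\|\bm Y\|^2<n/2\}\le K/n$ by Chebyshev's inequality. For a large constant $K_3$, (\ref{a1}) thus gives, for every transmitted word of shell $j$,
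\[
\Pr\{T\le0\ \text{or}\ \|\bm Y\|^2<n/2\}\le\epsilon-\frac{\kappa_2}{2\rho(\theta_j)} .
\]

Let $\pi$ be the probability, given the drawn words, that neither event occurs but another word scores at least $T$. By (\ref{cap}) and $M_j\le\kappa_\zeta e^{\gamma(\theta_j)}\rho(\theta_j)$, the expected number of competitors with score at least $s$ is at most $K\kappa_\zeta e^{-s}$. With (\ref{a3}), this gives
\[
\E\pi\le K\kappa_\zeta\,\E[e^{-T};T>0]\le K\kappa_\zeta/\rho(\theta_j).
\]
Call the word bad if $\pi>\kappa_2/(2\rho(\theta_j))$. For small $\kappa_\zeta$, each word is bad with probability at most $\zeta/5$. Any collection of good words is an $\epsilon$-codebook.

By Markov's inequality, with probability at least $1-4\zeta/5$ each shell $j$ has at least $M_j$ good words. In that case keep the first $M_j$ good words of each shell. Otherwise use one fixed codebook obtained from a successful outcome. Each $\bm X_m$ is kept with probability at least $1-\zeta$. \qed

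\section{Proof of Lemma \ref{tail}}
We use exponential tilting as in \cite{BR}. Let $u=u(t,\theta)$ and $\lambda=(1-1/u)/2$, and let $v(\cdot|\bm x)$ be the density of $\mathcal N(u\bm x,u\bm I_n)$. Completing the square gives, for all $\bm x$ and $\bm z$,
\begin{equation}\label{tilt}
\varphi_n(\bm z-\bm x)=e^{-nI(t,\theta)}\,e^{\lambda u(\|\bm x\|^2-n\theta)}\,e^{-\lambda(\|\bm z\|^2-nt)}\,v(\bm z|\bm x).
\end{equation}
Take $\bm x=\sqrt\theta\,(1,\dots,1)$. Under $v$, the variable $\|\bm Z\|^2$ is an i.i.d.\ sum with mean $nt$ and variance $n(2u^2+4\theta u^3)$. Let $W$ be its standardization, with the sign reversed if $u<1$. Let $T=1-F_\theta(t)$ if $u\ge1$, and $T=F_\theta(t)$ otherwise. Then
\[
T=e^{-a^2/2}D,\qquad D=\E_v[e^{-bW};W\ge0],
\]
where
\[
a=\sqrt n\,|u-1|\sqrt{\theta+k(u)},\qquad b=\sqrt n\,|u-1|\sqrt{\theta u+1/2}.
\]
On the compact set, $b\asymp a\le K\sqrt n$ and $|b-a|\le Ka^2/\sqrt n$. The function $e^{-bs}1\{s\ge0\}$ has total variation at most $2$. The Berry--Esseen theorem and the bound on $U'$ therefore give
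\[
D=U(b)+O(n^{-1/2})=U(a)+O(n^{-1/2}).
\]
For a large constant $A$, the same theorem gives $\Pr_v\{0\le W\le A/\sqrt n\}\ge n^{-1/2}$. Hence $D\ge\kappa/\sqrt n$, and so $U(a)\le KD$.

The ratio $T/Q(a)=D/U(a)$ is thus bounded below and equals $1+O((1+a)/\sqrt n)$. It follows that
\[
|\ln T-\ln Q(a)|\le K(1+a)/\sqrt n .
\]
Since $\phi/Q\ge\kappa(1+a)$ on $[a-1,a+1]$, we conclude that $T=Q(a+O(n^{-1/2}))$. As $a=\sqrt n\,|w|$, this is the assertion in both cases. \qed

\section{Proof of Theorem \ref{key}}
We use (\ref{tilt}) at $(t_E,\theta_*)$, where $u=u_*$ and $\lambda<0$. Write $I_*=I(t_E,\theta_*)$.

\subsection{Achievability}
In a fixed small neighborhood of $(t_E,\theta_*)$, Lemma \ref{tail} gives
\[
1-F_0(t)\asymp \frac{e^{-nI(t,0)}}{\sqrt n},\qquad F_\theta(t)\asymp \frac{e^{-nI(t,\theta)}}{\sqrt n}.
\]
There, $\partial_tI(t,0)$ and $\partial_\theta I(t,\theta)$ are at least $\kappa$. Put $\beta=e^\Delta Q(\Gamma)\asymp e^{-nI_*}/\sqrt n$. We can choose first $t^-=t_E-A'/n$ and then $\theta_a=\theta_*-A/n$ so that
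\[
F_0(t_E)-F_0(t^-)\ge4Q(\Gamma),\qquad F_{\theta_a}(t^-)\ge4\beta .
\]
Let $\mathcal B=\{\|\bm z\|^2\le nt_E\}$. Every word in $\mathcal S_{\theta_a}$ has power $\theta_*+O(1/n)$. Its output therefore lies in $\mathcal B$ with probability at most $K_4\beta$, for a constant $K_4\ge2$.

Let $f(\bm z)=\E\varphi_n(\bm z-\bm X)$ with $\bm X\sim\mu_{\theta_a}$. Since $f/\varphi_n$ increases with $\|\bm z\|$, either $e^{-\Delta}f\le\varphi_n$ throughout $\{\|\bm z\|^2\le nt^-\}$, or $e^{-\Delta}f\ge\varphi_n$ throughout its complement. In both cases,
\begin{equation}\label{overlap}
\int_{\mathcal B}\min\{\varphi_n,e^{-\Delta}f\}\ge4Q(\Gamma).
\end{equation}

Take the sizes (\ref{sizes}) with $\zeta=1/K_4$, and apply Lemma \ref{code} independently for each of the $N$ keys. Let $\hat f$ be the average of $\varphi_n(\cdot-\bm X)$ over the $NM_a$ initial i.i.d.\ words. Let $\tilde f$ be the same expression with the terms of discarded words set to zero. The density of $\mathbb P_1$ is at least $e^{-\Delta}\tilde f$, and
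\[
\E\int_{\mathcal B}(\hat f-\tilde f)\le\zeta K_4\beta=\beta .
\]

It remains to compare $\hat f$ with $f$. We apply the usual soft covering argument \cite{Hayashi} to the tilted channel $v$; see \cite{HPW} for a related problem with exponentially small overlap. In (\ref{tilt}), the factor $c(\bm x)=e^{\lambda u_*(\|\bm x\|^2-n\theta_*)}$ is at most $K$ on the shell, and the factor depending only on $\bm z$ is at most $1$ on $\mathcal B$. Hence
\[
\int_{\mathcal B}|\hat f-f|\le e^{-nI_*}\int\Big|\frac1{NM_a}\sum_jc(\bm X_j)v(\bm z|\bm X_j)-\E[c(\bm X)v(\bm z|\bm X)]\Big|\,d\bm z .
\]
Let $q$ be the density of $\mathcal N(\bm0,t_E\bm I_n)$. Since $t_E=u_*(1+u_*\theta_*)$, the variable $\ln(v/q)$ under $v$ has the form (\ref{dens}) with $g$ replaced by $u_*$. Its mean is $nC(u_*\theta_*)+O(1)$ and its variance is $O(n)$.

Put $\omega=n(C(u_*\theta_*)+\eta/2)$, and split $v$ according to whether $v>e^\omega q$. By Chebyshev's inequality, the part with $v>e^\omega q$ contributes at most $K/n$ to the expected integral. By the variance bound and Cauchy--Schwarz, the other part contributes at most
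\[
K\int\sqrt{\frac{e^\omega q(\bm z)\,\E v(\bm z|\bm X)}{NM_a}}\,d\bm z\le K\sqrt{\frac{e^\omega}{NM_a}}\le e^{-n\eta/4+K\sqrt n}.
\]
Thus $\E\int_{\mathcal B}|\hat f-f|\le Ke^{-nI_*}/n=o(\beta)$. With (\ref{overlap}), this gives
\[
\E[1-V_T(\mathbb P_1,\mathbb P_0)]\ge(3-o(1))Q(\Gamma)>1-\delta .
\]
Some realization is therefore an $(n,M,N,\epsilon,\delta)$ code with $M\ge\kappa e^\Lambda$. Theorem \ref{main} now gives 1).

\subsection{Converse}
Use step 3) of the proof of Theorem \ref{main}, with $A$ so large that $1-F_0(t)\le Q(\Gamma)/2$. This is possible because $E\ge E_0$. Fix a small $\nu>0$, and call a word of power $p$ \emph{central} if $p\le\theta^+$ and $|p-\theta_*|\le\nu$. By (\ref{ident}),
\[
R(E)+R_{\rm key}(E)=\theta_*(u_*-\tfrac12).
\]
Put $\omega=n(R(E)+R_{\rm key}(E)-\eta/2)$. Willie declares a transmission if $\|\bm z\|^2>nt$, or if some central word $\bm x$ of some codebook satisfies
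\[
\ell(\bm x,\bm z):=\ln\frac{\varphi_n(\bm z-\bm x)}{\varphi_n(\bm z)}\ge\omega .
\]
A central word of power $p$ adds at most $e^{-\omega}F_p(t)$ to the false alarm probability. By (\ref{c6}), the total addition is at most $KNe^{\Lambda-\omega}Q(\Gamma)\le Q(\Gamma)/2$. So the missed detection probability is at least $Q(\Gamma)$.

Let $\beta_m\le F_{p_m}(t)$ be the probability that word $m$ is missed. As in (\ref{c3}), some codebook satisfies
\[
M\le K\sum_{p_m\le\theta^+}\beta_m/Q(\Gamma).
\]
By (\ref{c4}), (\ref{c5}) and Lemma \ref{pack}, the words that are not central contribute at most $e^{nR(E)-\kappa n\nu^2+K\sqrt n}$.

For a central word, $\ell(\bm x,\bm Z)$ under $v$ is normal with mean $np(u_*-\frac12)$ and variance $npu_*$. If $\nu\le\eta/4$, it falls below $\omega$ with probability at most $e^{-\kappa n\eta^2}$. Hence (\ref{tilt}) gives
\[
\beta_m\le Ke^{-nI_*+Kn\nu-\kappa n\eta^2}.
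\]
By Lemma \ref{pack}, the codebook has at most $e^{nC(g\theta_*)+Kn\nu+K\sqrt n}$ central words. They therefore contribute at most $e^{nR(E)+Kn\nu-\kappa n\eta^2+K\sqrt n}$. These constants do not depend on $\nu$, so choosing $\nu$ small compared with $\eta^2$ proves 2). \qed

\end{document}
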